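# SEPARATION THEOREMS FOR MARKETS WITH MANY INDEPENDENT ASSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle showed that maximizers of an Optimized Certainty Equivalent (OCE) whose budgets are slack hold the same risky fund when their utilities are rescalings of one another. We show how these separation classes merge when there are many independent assets.

For uniformly bounded and uniformly risky returns, every such investor with nondecreasing absolute risk aversion holds, up to scale, a portfolio within a bounded distance of the exponential investor's. The bound depends neither on the utility nor on the number of assets. For replicated markets of bounded assets, and utilities on the real line with Inada conditions and a tail index $\gamma\in(0,\infty]$, we determine the limiting fund. Two investors share it in every such market if and only if they have the same value of $\min(\gamma,1)$.

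Finally, for independent, nondegenerate, nonnegative returns with finite means, every risky portfolio is dominated, for all risk averters, by a portfolio chosen asset by asset plus cash. The cash is $7/3$ of the expected largest single-asset payoff of the original portfolio.

**Key Words**

Portfolio Selection, Optimized Certainty Equivalent, Separation, Independent Assets, Stochastic Dominance

## 1. Introduction

A separation theorem states that investors with different tastes can be served by one fund of risky assets. The classical theorems restrict either the tastes (Cass and Stiglitz [4]) or the distribution of returns (Ross [16]). Independent assets with different laws generally fall outside the separating distributions. For them, Samuelson [17] and McEntire [11] studied *which* assets a risk averter holds. The present paper concerns the *proportions* in which they are held.

Let $\rho>0$ be the safe return per dollar, $R_1,\dots,R_n$ the independent risky returns, and $X_i=R_i-\rho$. An investor with wealth $w>0$ chooses amounts $y$ in $Y=\{y\ge0:\sum y_i\le w\}$ and ends with $W(y)=\rho w+y\cdot X$. In the model of Ben-Tal and Teboulle [3] he solves

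$$\max_{y\in Y}S_u(W(y)),\qquad S_u(Z):=\sup_{\eta\in\mathbb R}\{\eta+Eu(Z-\eta)\}.\tag{1.1}$$

He is a *diversifier* if $\sum y_i<w$ at the optimum, and $y/\sum y_i$ is his *composition*.

It is proved in [3] that diversifiers have a common composition within each class $M_u=\{u(\alpha t)/\alpha:\alpha>0\}$. For independent assets an explicit solution, $y_i\propto (EX_i)^+/\operatorname{Var}X_i$, is given there for quadratic utility and for exponential utility with normal returns. This leaves two questions. Do investors from different classes hold the same fund? Does an asset-by-asset rule exist for general utilities and laws?

The central limit theorem suggests that with many assets everyone should hold the mean-variance fund. This turns out to be false. The central role belongs instead to the *exponential portfolio* $\theta$, defined one asset at a time by

$$E\,X_ie^{-\theta_iX_i}=0.\tag{1.2}$$

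Section 2 collects the facts that we need. In Section 3 we treat uniformly bounded and uniformly risky assets with positive premia. Every diversifier with nondecreasing absolute risk aversion then holds a portfolio $y$ with $|\alpha y-\theta|\le M$ for some scale $\alpha$, where $M$ is independent of $n$ and $u$. If the premia are bounded away from zero, all these investors have the same composition up to $O(n^{-1/2})$.

In Section 4 we drop the monotonicity of risk aversion and replicate a finite set of bounded assets. For utilities with Inada conditions and a tail index $\gamma$, the composition converges to a limit that depends on $u$ only through $\gamma$. All indices $\gamma\ge1$ give the exponential fund, while each $\gamma<1$ forms a separation class of its own.

These are turnpike theorems in the number of assets. The known turnpike theorems concern long horizons and lead to power utility (Huberman and Ross [10]; Dybvig, Rogers and Back [6]). Hellwig [9] used large deviations and the tails of the utility to assess large sums of given gambles. Stutzer [19] obtained the exponential portfolio by maximizing the decay rate of a shortfall probability. Rásonyi [14] studies utility maximization with infinitely many assets whose premia are square summable. Our results concern the opposite regime, where the amounts invested may grow quickly with $n$, so that a diversifier needs correspondingly large wealth or credit.

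Sections 5 and 6 treat all risk averters. Suppose that every risk averse exponential investor prefers one sum of independent payoffs to another, and that each payoff has range at most $b$. We prove that the first sum plus $2b$ in cash dominates the second in the second order. From this we obtain an asset-by-asset rule for nonnegative, nondegenerate, integrable returns, with an error of the order of the expected largest single payoff.

The closest earlier results here are those of Aubrun and Nechita [1] and Mu, Pomatto, Strack and Tamuz [12], [13]. They derive dominance from strict inequalities between moment generating functions, for sufficiently many identically distributed summands. Our comparison holds for any number of summands with different laws. The criterion in our rule is one of the monotone additive statistics characterized in [13].

## 2. The OCE and the Exponential Portfolio: Basic Properties

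Let $U$ be the class of twice continuously differentiable $u:\mathbb R\to\mathbb R$ with $u'>0$, $u''<0$, $u(0)=0$ and $u'(0)=1$. Put $r_u=-u''/u'$ and $\varphi(z)=\sup_t\{u(t)-zt\}$. The Euclidean norm is denoted by $|\cdot|$.

For integrable variables, $Z'\succeq Z$ means that $Ev(Z')\ge Ev(Z)$ for every nondecreasing concave $v$. Equivalently, $E(t-Z')^+\le E(t-Z)^+$ for all $t$.

By concavity, a diversifier's portfolio solves

$$\text{(D)}\qquad\max_{y\ge0}S_u(y\cdot X).$$

Conversely, a solution of (D) solves (1.1) whenever $w\ge\sum y_i$.

**Proposition 2.1** Let $u\in U$.

(a) $S_u$ is concave and monotone for $\succeq$. Also $S_u(0)=0$, $S_u(Z+c)=S_u(Z)+c$ and $S_u(Z)\le EZ$. For bounded $Z$ the supremum over $\eta$ is attained.

(b) If $Z$ is bounded, $D\ge0$ and $ED=1$, then $S_u(Z)\le E(DZ)+E\varphi(D)$.

(c) For independent, bounded, nondegenerate assets, a solution of (D) has $y_i>0$ if and only if $EX_i>0$.

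Part (a) is standard, see [2], [3]. Part (b) follows from $u(Z-\eta)\le D(Z-\eta)+\varphi(D)$, and (c) is Theorem 6.1 of [3].

In view of (c), in Sections 3 and 4 we keep only assets with $EX_i>0$. They will be bounded and satisfy $P(X_i<0)>0$. Then (1.2) has a unique root $\theta_i>0$, and $\theta$ solves (D) for $u(t)=1-e^{-t}$. Define

$$h=-\log Ee^{-\theta\cdot X},\qquad\Psi(z)=h+\log Ee^{-z\cdot X}.$$

Let $P_z$ be the probability with density proportional to $e^{-z\cdot X}$, and $E_z$ its expectation. The $X_i$ remain independent under $P_z$. We have $\Psi(z)=\sum\psi_i(z_i)$, where $\psi_i(\theta_i)=\psi_i'(\theta_i)=0$ and $\psi_i''(z_i)$ is the variance of $X_i$ under $P_z$.

**Proposition 2.2** Suppose that, for some $\delta>0$ and all $i$,

$$|X_i|\le1,\qquad EX_i>0,\qquad EX_i^-\ge\delta.\tag{2.1}$$

Then $\theta_i\le1/\delta$ and $\delta^2e^{-2|t|}\le\psi_i''(t)\le1$. Moreover, there is $c>0$ depending only on $\delta$ such that

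$$\Psi(z)\ge c|z-\theta|\quad\text{whenever }|z-\theta|\ge1.\tag{2.2}$$

**Proof:** By Jensen's inequality, $e^{\theta_i\delta}-1\le Ee^{\theta_iX_i^-}-1\le Ee^{-\theta_iX_i}<1$, which bounds $\theta_i$. The variance of $X_i$ is at least $\delta^2$, and the tilted density is at least $e^{-2|t|}$. This bounds $\psi_i''$.

By convexity, $\psi_i(\theta_i+t)\ge c\min(|t|,t^2)$. If $d=|z-\theta|\ge1$, then $\min(|t|,t^2)\ge t^2/d$ for each coordinate $t$ of $z-\theta$. Summing gives (2.2). Q.E.D.

## 3. A Separation Theorem

The first result compares investors from different classes $M_u$ in a market of any size.

**Theorem 3.1** For every $\delta>0$ there is a constant $M(\delta)$ with the following property. Let $X_1,\dots,X_n$ be independent and satisfy (2.1). Let $u\in U$ have nondecreasing $r_u$. Let $y$ be the optimal portfolio of a diversifier who maximizes either $S_u(W(y))$ or $Eu(W(y))$.

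(a) There is $\alpha>0$ such that $|\alpha y-\theta|\le M(\delta)$.

(b) If also $EX_i\ge\delta$ for all $i$, then

$$\sum_{i=1}^n\left|\frac{y_i}{\sum_jy_j}-\frac{\theta_i}{\sum_j\theta_j}\right|\le\frac{2M(\delta)}{\delta\sqrt n}.$$

The proof combines exponential tilting with the Berry–Esseen theorem, a standard technique for sharp tail estimates (see Fan, Grama and Liu [7]).

**Proof:** (a) The function $u'$ is log-concave and strictly decreasing. Hence $u$ is bounded above, and $\sup u-u(t)=\int_t^\infty u'$ is log-concave.

In the OCE case fix an optimal $\eta$. Under either criterion, $y$ then minimizes

$$\Phi(z)=EF(z\cdot X)$$

over $z\ge0$, where $F$ is a translate of $\sup u-u$. Thus $F$ is positive, decreasing, convex and log-concave.

The function $t\mapsto\Phi(t\theta)$ decreases at $0$ and tends to infinity. It has a minimizer $t^*>0$. The set

$$\Lambda=\{z\in\mathbb R^n:\Phi(z)\le\Phi(t^*\theta)\}$$

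is convex, contains $y$ and $t^*\theta$, and omits $0$.

Write $N=|\theta|$. Below, $c$, $C$ and $B$ denote positive constants depending only on $\delta$. Let $A\ge2$, to be chosen later, and assume that $N\ge N_0$, where $N_0=N_0(\delta,A)$ is sufficiently large. We shall show that $\Lambda$ contains no point

$$z=t(\theta+\xi),\qquad t>0,\quad\xi\cdot\theta=0,\quad|\xi|=A.\tag{3.1}$$

Suppose that it does. Rescaling the argument of $F$, we may take $t=1$. Put $Z=z\cdot X$ and $s(\kappa)=E_{\kappa z}Z$ for $\frac12\le\kappa\le2$.

*Step 1: two local estimates.* We claim that

$$P_{\kappa z}(Z-s(\kappa)\in J)\ge c|J|/N\tag{3.2}$$

for every interval $J\ni0$ with length $B\le|J|\le N$.

Call $i$ exceptional if $|\xi_i|>1$. There are at most $A^2$ such indices. Their contribution to $Z-s(\kappa)$ is at most $2A^2(A+1/\delta)\le N$ in absolute value.

The other centered summands are bounded by $C$. By Proposition 2.2, their total variance lies between $cN^2$ and $2N^2$. The Berry–Esseen theorem therefore gives their sum probability at least $(c|J'|-C)/N$ in each interval $J'\subset[-2N,2N]$. Conditioning on the exceptional summands and taking $B$ large proves (3.2).

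The same theorem gives, for every interval $J$,

$$P_\theta(\theta\cdot X\in J)\le C(|J|+1)/N.\tag{3.3}$$

*Step 2: choice of the tilt.* For $s\in\mathbb R$ let

$$a=a(s)=-F'(s)/F(s)>0,\qquad G(x)=e^{ax}F(s+x)/F(s).$$

The function $G$ is log-concave, with maximum $G(0)=1$. Since $z\in\Lambda$,

$$\Phi(z)\le\Phi(\theta/a)=F(s)\,e^{as-h}\,E_\theta G(\theta\cdot X/a-s).\tag{3.4}$$

Also $\Phi(z)\ge F(s)P(Z\le s)$, so $P(Z\le s)\le e^{as-h}$. For $s=s(\kappa)$, estimate (3.2) with $J=[-B,0]$ gives

$$P(Z\le s)=e^{\Psi(\kappa z)-h}E_{\kappa z}[e^{\kappa Z};Z\le s]\ge\frac cN\,e^{\Psi(\kappa z)-h+\kappa s}.$$

Consequently

$$\big(a(s(\kappa))-\kappa\big)\,s(\kappa)\ge\Psi(\kappa z)-\log N-C.\tag{3.5}$$

Let $\kappa\in\{\frac12,2\}$. Then $|\kappa z-\theta|\ge N/2$, and Proposition 2.2 applied to the nonexceptional coordinates gives $\Psi(\kappa z)\ge cN^2$. So the right side of (3.5) is positive.

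On the other hand $\Psi(z)\le A^2/2$. The function $\kappa\mapsto\Psi(\kappa z)$ is convex with derivative $-s(\kappa)$, so $s(\frac12)>0>s(2)$. By (3.5), $a(s(\frac12))>\frac12$ and $a(s(2))<2$. By continuity there is $\kappa\in(\frac12,2)$ with $a(s(\kappa))=\kappa$.

*Step 3: comparison.* Take this $\kappa$ and $s=s(\kappa)$. Then

$$\Phi(z)=F(s)\,e^{\kappa s-h+\Psi(\kappa z)}\,E_{\kappa z}G(Z-s),$$

and (3.4) becomes

$$e^{\Psi(\kappa z)}\,E_{\kappa z}G(Z-s)\le E_\theta G(\theta\cdot X/\kappa-s).\tag{3.6}$$

Since $F$ decreases, $G(x-x')\ge e^{-2x'}G(x)$ for $x'\ge0$. Hence the interval $I=\{G\ge1/e\}$ contains $[-\frac12,0]$, and $G\ge e^{-1-2B}$ on $I+[-B,0]$. Let $\omega\in[\frac12,\infty]$ be the length of $I$. By (3.2),

$$E_{\kappa z}G(Z-s)\ge c\min(\omega/N,1).$$

Log-concavity gives $\{G\ge e^{-\ell}\}\subset\ell I$ for $\ell\ge1$. Using $G=\int_0^\infty e^{-\ell}\,1_{\{G\ge e^{-\ell}\}}\,d\ell$ and (3.3), we get

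$$E_\theta G(\theta\cdot X/\kappa-s)\le C\min(\omega/N,1).$$

Thus (3.6) implies $\Psi(\kappa z)\le C$. But $|\kappa z-\theta|\ge A/2$, so $\Psi(\kappa z)\ge cA/2$ by (2.2). These constants do not depend on $A$. Fixing $A=A(\delta)$ large enough gives a contradiction.

*Step 4: conclusion.* The points (3.1) and the origin form the boundary of an open cone containing $t^*\theta$. The convex set $\Lambda$ misses this boundary, so it lies inside the cone. Hence $y=t(\theta+\xi)$ with $t>0$ and $|\xi|<A$, and we take $\alpha=1/t$.

If $N<N_0$, a small $\alpha$ gives $|\alpha y-\theta|\le N_0$. So $M=\max(A,N_0)$ serves in all cases.

(b) We have $\delta\le EX_i=\int_0^{\theta_i}\psi_i''\le\theta_i$. The sum to be estimated is at most $2\sum|\alpha y_i-\theta_i|/\sum\theta_i$, which is at most $2M\sqrt n/(\delta n)$. Q.E.D.

**Remark 3.1** Let $X_i=\pm1$, with probability of gain $0.6$ for half of the assets and $0.9$ for the other half. As $n$ grows, every investor in Theorem 3.1 holds the second group and the first in the limiting ratio $\log9/\log1.5\approx5.4$. The mean-variance formula gives $32/3\approx10.7$. There is no conflict with [3], since a quadratic utility is not increasing on the whole line.

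## 4. The Separation Classes of a Large Market

We now determine what happens when risk aversion need not be monotone. Fix $k$ independent bounded excess returns $X=(X_1,\dots,X_k)$, with $\mu_j=EX_j>0$ and $P(X_j<0)>0$. The *$m$-th replica* of this market has $m$ copies of each type, all independent. The quantities $\theta$ and $h$ refer to the $k$ original assets.

Let $u\in U$ satisfy the Inada conditions $u'(-\infty)=\infty$ and $u'(\infty)=0$. For $L\ge0$, let $g(L)$ be the loss at which marginal utility reaches $e^L$:

$$u'(-g(L))=e^L.$$

**Definition** The utility $u$ has *tail index* $\gamma\in(0,\infty]$ if $g(cL)/g(L)\to c^\gamma$ as $L\to\infty$, for every $c>1$.

The index is constant on each class $M_u$. If $r_u(t)$ is asymptotic to a positive multiple of $|t|^{\beta-1}$ as $t\to-\infty$, with $\beta\ge0$, then $\gamma=1/\beta$. So $\gamma=1$ whenever risk aversion has a finite positive limit at $-\infty$. This includes finite mixtures of exponential utilities. Losses penalized by a power $|t|^p$, $p>1$, give $\gamma=\infty$.

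In each replica, (D) has a solution. Indeed, Proposition 2.1(b), applied with a bounded positive density under which all excess returns have negative means, shows that the objective tends to $-\infty$. The solution is unique, because $\eta+Eu(y\cdot X-\eta)$ is strictly concave in $(y,\eta)$. It therefore treats copies of one type equally.

Let $v_m\in\mathbb R^k$ list the total amounts invested in the $k$ types, and let $\bar X_m$ list their average excess returns. By Proposition 2.1(c), $v_m$ has positive coordinates. Hence it maximizes $S_u(v\cdot\bar X_m)$ over all of $\mathbb R^k$.

Define the Cramér transform and the limiting criterion by

$$H(x)=\sup_{z\in\mathbb R^k}\{-z\cdot x-\log Ee^{-z\cdot X}\},\qquad V_\gamma(v)=\min_x\{v\cdot x+H(x)^\gamma\}.$$

**Theorem 4.1** Let $u\in U$ satisfy the Inada conditions and have tail index $\gamma$.

(a) If $\gamma<\infty$, then $V_\gamma$ has a unique maximizer $v^\gamma$, it is nonzero, and $v_m/g(m)\to v^\gamma$.

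(b) If $1\le\gamma\le\infty$, the composition of $v_m$ converges to that of $\theta$.

(c) Two such investors, with indices $\gamma$ and $\gamma'$, have the same limiting composition in every replicated market if and only if $\min(\gamma,1)=\min(\gamma',1)$.

We use some standard facts, see [5, Section 2.2] and [15, Section 26]. Let $Q$ be the smallest closed box containing the support of $X$. Both $0$ and $\mu$ are interior to $Q$.

The function $H$ is convex, lower semicontinuous, infinite outside $Q$ and smooth in the interior of $Q$. It vanishes only at $\mu$. At boundary points where it is finite, its derivative toward the interior is $-\infty$. Also

$$H(0)=h,\qquad\nabla H(0)=-\theta,\qquad H(x)\ge h-\theta\cdot x.\tag{4.1}$$

Finally, $H(x)=\sum H_j(x_j)$, and Chernoff's inequality gives $P(mH_j(\bar X_{m,j})>\ell)\le2e^{-\ell}$. By independence,

$$\sup_mE\,e^{cmH(\bar X_m)}<\infty\qquad(0<c<1).\tag{4.2}$$

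**Lemma 4.1** Let $t_m\to\infty$ and $s_m(v)=S_u(t_mv\cdot\bar X_m)/t_m$.

(a) If $x$ is interior to $Q$ and $c>H(x)$, then

$$\limsup s_m(v)\le v\cdot x+\limsup g(cm)/t_m.$$

(b) Let $\eta<v\cdot\mu$ and $0<c<1$. Suppose that, for all large $m$,

$$\eta\le v\cdot x+g(cmH(x))/t_m\quad\text{for all }x\text{ with }H(x)<\infty.$$

Then $\liminf s_m(v)\ge\eta$.

**Proof:** (a) Let $0<\varepsilon<1$ and $\Gamma=\{|\bar X_m-x|<\varepsilon\}$. By Cramér's theorem, $P(\Gamma)\ge e^{-cm}$ for large $m$. Take

$$D=\varepsilon+(1-\varepsilon)1_\Gamma/P(\Gamma).$$

On $\Gamma$ we have $1\le D\le e^{cm}$. For $z\ge1$,

$$\varphi(z)=u(-g(\log z))+z\,g(\log z)\le z\,g(\log z).$$

Thus $E\varphi(D)\le\varphi(\varepsilon)+g(cm)$, and $\varphi(\varepsilon)$ is finite because $u'(\infty)=0$. Proposition 2.1(b) gives

$$s_m(v)\le\varepsilon\,v\cdot\mu+(1-\varepsilon)(v\cdot x+\varepsilon|v|)+\frac{\varphi(\varepsilon)+g(cm)}{t_m}.$$

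Let $m\to\infty$ and then $\varepsilon\to0$.

(b) Put $T=t_m(\eta-v\cdot\bar X_m)^+$. Then $T\le Ct_m$ for a constant $C$, and $u'(-T)\le e^{cmH(\bar X_m)}$ by hypothesis. Use $t_m\eta$ in the definition of $S_u$, together with $u(-T)\ge-Tu'(-T)$. This yields

$$s_m(v)\ge\eta-C\,E\big[e^{cmH(\bar X_m)};\,v\cdot\bar X_m<\eta\big].$$

The probability of the event tends to zero by the law of large numbers. By Hölder's inequality and (4.2), so does the expectation. Q.E.D.

**Proof of Theorem 4.1:** (a) *Convergence of the criterion.* Take $t_m=g(m)$. Lemma 4.1(a) gives $\limsup s_m(v)\le v\cdot x+H(x)^\gamma$ for interior $x$. Approaching boundary points along segments, we get $\limsup s_m(v)\le V_\gamma(v)$.

For the reverse inequality let $\varepsilon>0$ and $\eta=V_\gamma(v)-\varepsilon$. Then $\eta<v\cdot\mu$, and for some constant $C>0$,

$$\eta-v\cdot x\le\min\{H(x)^\gamma-\varepsilon,\,C\}\qquad(x\in Q).$$

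The increasing functions $\ell\mapsto g(cm\ell)/g(m)$ converge to the continuous function $(c\ell)^\gamma$. The convergence is therefore uniform on compact subsets of $[0,\infty)$. For $c$ close to $1$ and $m$ large, these functions are at least $\min\{\ell^\gamma-\varepsilon,C\}$ for all $\ell\ge0$. Lemma 4.1(b) applies, and $s_m\to V_\gamma$ pointwise.

*The maximizer.* Since $H$ is bounded near $0$, we have $V_\gamma(v)\to-\infty$ as $|v|\to\infty$. So a maximizer $v$ exists.

The superdifferential of $V_\gamma$ at $v$ is the convex hull of the minimizing points $x$. Hence $0=\sum p_lx^l$ for some minimizers $x^l$ and positive weights $p_l$ with sum one. One of these points, say $x$, differs from $\mu$. It is interior to $Q$, because $H(x)>0$ and $H$ has inward derivative $-\infty$ at the boundary.

If $v'$ is any maximizer, then

$$V_\gamma(v')\le\sum_lp_l\{v'\cdot x^l+H(x^l)^\gamma\}=\sum_lp_lH(x^l)^\gamma=V_\gamma(v).$$

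Equality must hold, so $x$ is a minimizer for $v'$ as well. The first order condition in $x$ gives

$$v'=-\gamma H(x)^{\gamma-1}\nabla H(x)=v\ne0.$$

The concave functions $s_m$ converge locally uniformly [15, Theorem 10.8]. Their maximizers $v_m/g(m)$ therefore converge to the unique maximizer of $V_\gamma$.

(b) Let $1\le\gamma<\infty$, so that $H^\gamma$ is convex. By (4.1), for $v=\gamma h^{\gamma-1}\theta$ the minimum defining $V_\gamma(v)$ is attained at $x=0$ and equals $h^\gamma$. Since $V_\gamma\le h^\gamma$ everywhere, $v^\gamma=\gamma h^{\gamma-1}\theta$.

Now let $\gamma=\infty$, and fix $0<c_1<c_2<c_3<h$. We apply Lemma 4.1(b) with

$$t_m=g(c_2m),\qquad v=\theta,\qquad\eta=h-c_3,\qquad c_2/c_3<c<1.$$

By (4.1), $\eta<\theta\cdot\mu$, and $\theta\cdot x<\eta$ implies $H(x)>c_3$. Since $g(cc_3m)/g(c_2m)\to\infty$ and $Q$ is bounded, the hypothesis of the lemma holds. For large $m$, optimality of $v_m$ then gives

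$$|\mu|\,|v_m|\ge S_u(v_m\cdot\bar X_m)\ge\tfrac12\eta\,g(c_2m).$$

Hence $|v_m|\to\infty$, and $g(c_1m)/|v_m|\to0$ for every $c_1\in(0,h)$.

Next take $t_m=|v_m|$, and let $\bar v$ be a limit point of $v_m/|v_m|$. The functions $s_m$ have a common Lipschitz constant, and $s_m(v_m/|v_m|)\ge0$. So $\limsup s_m(\bar v)\ge0$.

By Lemma 4.1(a), $\bar v\cdot x\ge0$ for all interior $x$ with $H(x)<h$. By (4.1), this applies to small positive multiples of any $d$ with $\theta\cdot d>0$. Thus $\theta\cdot d>0$ implies $\bar v\cdot d\ge0$, which forces $\bar v=\theta/|\theta|$.

(c) Sufficiency follows from (a) and (b). For necessity, it is enough to distinguish two different indices in $(0,1]$. Take two types of defaultable bond,

$$X_j=d_j-B_j,\qquad d=(2/3,\,1/3),$$

where $B_j$ equals $1$ with probability $e^{-T}$ and $0$ otherwise. For $x=d-q$ with $q\in[0,1]^2$,

$$H(x)=\sum_j\Big\{q_j\log\frac{q_j}{e^{-T}}+(1-q_j)\log\frac{1-q_j}{1-e^{-T}}\Big\}=T(q_1+q_2)+O(1),$$

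uniformly in $q$ as $T\to\infty$. For $\gamma\le1$, the function $(q_1+q_2)^\gamma-v\cdot q$ is concave and has its minimum at a vertex. Therefore

$$T^{-\gamma}V_\gamma(T^\gamma v)\to v\cdot d+\min\{0,\;1-v_1,\;1-v_2,\;2^\gamma-v_1-v_2\}.$$

Averaging the first, second and fourth entries bounds this limit by $(1+2^\gamma)/3$. Equality holds exactly at $v=(1,\,2^\gamma-1)$.

As in (a), the maximizers converge, so $v^\gamma_2/v^\gamma_1\to2^\gamma-1$. For a sufficiently large fixed $T$, the two indices therefore give different compositions. Q.E.D.

**Remark 4.1** The market in (c) satisfies the distributional assumptions of Theorem 3.1(b) for some $\delta>0$. Hence the hypothesis on $r_u$ in that theorem cannot simply be deleted.

## 5. Exponential Investors and Stochastic Dominance

Theorem 4.1 shows that the exponential fund cannot serve everyone. The *family* of exponential investors can nevertheless speak for all risk averters, up to a bounded amount of cash. For bounded $Z$ let

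$$K_\alpha(Z)=-\alpha^{-1}\log Ee^{-\alpha Z},\qquad K_0(Z)=EZ,\qquad K_\infty(Z)=\operatorname{ess\,inf}Z.$$

Each $K_\alpha$ is monotone, concave and additive over independent variables. The map $\alpha\mapsto K_\alpha(Z)$ is continuous on $[0,\infty]$.

For $b>0$, a *$b$-sum* is a finite sum of independent variables, each taking values in some interval of length $b$.

**Theorem 5.1** Let $Z'$ and $Z$ be $b$-sums with $K_\alpha(Z')\ge K_\alpha(Z)$ for all $\alpha>0$. Then $Z'+2b\succeq Z$. The statement is false if $2b$ is replaced by any amount smaller than $b$.

The proof rests on the quantity

$$J_Z(s)=\int_0^\infty\frac{d\alpha}{Ee^{-\alpha(Z-s)}}\in(0,\infty].$$

We differentiate a tail probability along an exponential family. This device was used for particular families by Zubkov and Serov [20] and Harremoës [8].

**Lemma 5.1** Let $Z$ be a $b$-sum, and let $\Gamma$ be $\{Z>t\}$ or $\{Z\ge t\}$. Then

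$$\operatorname{Cov}(Z,1_\Gamma)\ge P(\Gamma)/J_Z(t-b).$$

If $P(\Gamma)<1$, then also $\operatorname{Cov}(Z,1_\Gamma)\le P(\Gamma)/J_Z(t+b)$.

**Proof:** The case $P(\Gamma)=0$ is trivial. If $P(\Gamma)=1$, then $J_Z(t-b)=\infty$. So assume $0<P(\Gamma)<1$.

Write $Z=\sum Z_i$, and tilt the probability by $e^{-\alpha Z}$. Let $c(\alpha)$ be the tilted covariance of $Z$ and $1_\Gamma$. The tilted probability of $\Gamma$ has derivative $-c(\alpha)$ and tends to zero as $\alpha\to\infty$. Hence

$$P(\Gamma)=\int_0^\infty c(\alpha)\,d\alpha.\tag{5.1}$$

Let $\tilde Z_i$ be an independent copy of $Z_i$. Let $Z^i$ and $\Gamma^i$ be obtained from $Z$ and $\Gamma$ by substituting $\tilde Z_i$ for $Z_i$. By symmetry,

$$\operatorname{Cov}(Z_i,1_\Gamma)=E[Z_i-\tilde Z_i;\,\Gamma\setminus\Gamma^i].$$

The summands stay independent under the tilt, so the same identity holds for their tilted laws. Writing out the densities gives

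$$c(\alpha)\,Ee^{-\alpha Z}=\sum_iE\Big[(Z_i-\tilde Z_i)\,e^{-\alpha(Z+\tilde Z_i-K_\alpha(Z_i))};\,\Gamma\setminus\Gamma^i\Big].$$

On $\Gamma\setminus\Gamma^i$ we have $Z_i>\tilde Z_i$ and $Z\ge t\ge Z^i$. The numbers $Z_i$, $\tilde Z_i$ and $K_\alpha(Z_i)$ lie in one interval of length $b$. Thus

$$t-b\le Z+\tilde Z_i-K_\alpha(Z_i)=Z^i+Z_i-K_\alpha(Z_i)\le t+b.$$

It follows that

$$c(0)e^{-\alpha(t+b)}\le c(\alpha)\,Ee^{-\alpha Z}\le c(0)e^{-\alpha(t-b)}.$$

Substituting in (5.1) proves both inequalities. Q.E.D.

**Proof of Theorem 5.1:** Put $V=Z'+2b$. Letting $\alpha\to0$ in the hypothesis gives $EV>EZ$. The hypothesis also gives

$$J_V(t+b)=J_{Z'}(t-b)\ge J_Z(t-b).$$

The continuous function $\Delta(t)=E(t-V)^+-E(t-Z)^+$ vanishes far to the left and is negative far to the right. Suppose that it has a positive maximum, at $t$. Its one-sided derivatives give

$$P(Z<t)\le P(V<t)\le p\le P(Z\le t),\qquad p:=P(V\le t).$$

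Here $p<1$, since otherwise $\Delta(t)=EZ-EV<0$. Let $f$ be a convex combination of $1_{\{Z>t\}}$ and $1_{\{Z\ge t\}}$ with mean $1-p$. By Lemma 5.1,

$$\operatorname{Cov}(V,1_{\{V>t\}})\le\frac{1-p}{J_V(t+b)}\le\frac{1-p}{J_Z(t-b)}\le\operatorname{Cov}(Z,f).$$

The left side equals $E(t-V)^++p(EV-t)$. The right side equals $E(t-Z)^++p(EZ-t)$. Hence $\Delta(t)\le-p(EV-EZ)\le0$, a contradiction. So $V\succeq Z$.

For the last assertion take $b=1$ and $0<x<\frac12$. Let $Z$ equal $0$ with probability $xp$, and $1$ otherwise. Let $Z'$ equal $x$ with probability $p$, and $1+x$ otherwise. The hypothesis reads

$$e^{-\alpha x}\big(1+p(e^\alpha-1)\big)\le1+xp(e^\alpha-1).$$

This holds when $e^{-\alpha x}\le x$. On the remaining bounded range of $\alpha$, the left side is at most $1$ if $p$ is small. Finally, $E(1-Z'-c)^+\le E(1-Z)^+$ requires $c\ge1-2x$, and $x$ may be arbitrarily small. Q.E.D.

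## 6. The Case of General Utilities and Laws

In this section the $R_i$ are only assumed to be independent, nonnegative, nondegenerate and integrable.

A *rule* consists of a cap $b>0$, a rate $\lambda\ge\rho$, and a probability measure $\nu$ on $[0,\infty]$ with $\nu((0,\infty))>0$. It invests in asset $i$ the amount $\hat y_i$ that maximizes

$$f_i(x)=\int K_\alpha\big(\min(xR_i,b)\big)\,\nu(d\alpha)-\lambda x\qquad(x\ge0).\tag{6.1}$$

Given the rule, $\hat y_i$ depends on the law of $R_i$ alone.

A maximizer exists, since $f_i$ is continuous, concave and at most $b-\lambda x$. It is also unique. Indeed, suppose that $x<x'$ are both maximizers. Then equality holds in the midpoint concavity inequality for some $\alpha\in(0,\infty)$. This forces $t\mapsto\min(tR_i,b)$ to be almost surely affine on $[x,x']$, with a nonrandom slope. That slope must be $\lambda>0$, so $R_i=\lambda$ almost surely, which is excluded.

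**Theorem 6.1** Let $y\in Y$ be nonzero, and put $c=\frac73E\max_iy_iR_i$. There is a rule whose portfolio $\hat y$ lies in $Y$ and has the following properties.

(a) $W(\hat y)+c\succeq W(y)$.

(b) If $y$ solves (1.1) for some $u\in U$, then $S_u(W(\hat y))\ge S_u(W(y))-c$, and

$$\sum_{i=1}^n\big\{\max f_i-f_i(y_i)\big\}\le c.$$

**Proof:** *Truncation.* Let $N(t)=\sum_iP(y_iR_i>t)$ and

$$e_b=\sum_iE(y_iR_i-b)^+=\int_b^\infty N(t)\,dt.$$

By independence,

$$P(\max_iy_iR_i>t)\ge1-e^{-N(t)}\ge\tfrac12(1-e^{-2})\min(2,N(t)).$$

Since $2/(1-e^{-2})<7/3$, we obtain

$$\inf_{b>0}(2b+e_b)=\int_0^\infty\min(2,N(t))\,dt<c.$$

Fix $b>0$ with $2b+e_b<c$. For $x\in Y$ define the $b$-sum

$$W_b(x)=\rho\Big(w-\sum x_i\Big)+\sum\min(x_iR_i,b)\le W(x).$$

We claim that

$$W_b(y)+e_b\succeq W(y).\tag{6.2}$$

Let $Z=y_iR_i$ and $\tilde Z=\min(Z,b)+E(Z-b)^+$. For a concave Lipschitz function $v$,

$$v(Z)-v(\tilde Z)\le v'_+(\tilde Z)(Z-\tilde Z).$$

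The first factor on the right is nonincreasing in $Z$. The second is nondecreasing in $Z$ and has mean zero. So the product has nonpositive mean. Replacing one summand at a time, conditionally on the others, proves (6.2).

*Choice of the rule.* Put

$$\Delta(x,\alpha)=K_\alpha(W_b(x))-K_\alpha(W_b(y)).$$

Each function $x_i\mapsto K_\alpha(\min(x_iR_i,b))$ is concave, nondecreasing, zero at $0$ and at most $x_iER_i$. It is thus Lipschitz, uniformly in $\alpha$. So $\Delta$ is continuous on $Y\times[0,\infty]$ and concave in $x$.

Let $L=\max|\Delta|$, and choose $\varepsilon\in(0,1)$ with $2b+e_b+2\varepsilon L\le c$. Consider the probability measures on $[0,\infty]$ that give mass at least $\varepsilon$ to the point $\alpha=1$. They form a weakly compact convex set.

By the minimax theorem [18], $\int\Delta(x,\alpha)\,\nu(d\alpha)$ has a saddle point $(\hat y,\nu)$, with $x\in Y$ maximizing and $\nu$ minimizing. Its value $\sigma$ is nonnegative, because $\Delta(y,\cdot)=0$.

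Let $\lambda-\rho\ge0$ be a Lagrange multiplier for the budget constraint in the maximization over $x$. Since $K_\alpha$ is additive, the Lagrangian splits into the functions (6.1). Thus $\hat y$ is the portfolio of the rule $(b,\lambda,\nu)$, and $(\lambda-\rho)(w-\sum\hat y_i)=0$.

*Dominance.* The saddle property gives $(1-\varepsilon)\Delta(\hat y,\alpha)+\varepsilon\Delta(\hat y,1)\ge\sigma$ for every $\alpha$. Hence $\Delta(\hat y,\alpha)\ge\sigma-2\varepsilon L$. By Theorem 5.1,

$$W_b(\hat y)+2b+2\varepsilon L-\sigma\succeq W_b(y).$$

Together with (6.2), this yields

$$W(\hat y)+c-\sigma\succeq W(y).\tag{6.3}$$

Since $\sigma\ge0$, part (a) and the first assertion of (b) follow.

If $y$ is optimal, (6.3) and Proposition 2.1(a) give $\sigma\le c$. Finally, by the definition of $\sigma$ and complementary slackness,

$$\sigma=\sum_i\{f_i(\hat y_i)-f_i(y_i)\}+(\lambda-\rho)\Big(w-\sum y_i\Big).$$

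The last term is nonnegative, which completes (b). Q.E.D.

**Remark 6.1** Part (a) holds for all risk averters at once. This includes logarithmic and power utilities on a half line, which Sections 3 and 4 do not cover.

For $n$ comparable bounded positions, the cash $c$ is of the order of one position, while the standard deviation of final wealth is of the order of $\sqrt n$ positions. The bound is informative when the investor's cost of bearing risk is large compared with one position. The rule depends on the portfolio being improved and on the market. We do not claim that the constants $2$ and $7/3$ are best possible.
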